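\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem*{theoremA}{Theorem A}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}

\newcommand{\rE}{\mathrm{E}}
\newcommand{\rV}{\mathrm{Var}}
\newcommand{\rC}{\mathrm{Cov}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\eps}{\varepsilon}

\begin{document}

\title{The Multinomial Allocation Model and the Limits of the Random Box Load Approximation}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
When $n$ balls are placed independently into boxes, the expected proportion of boxes with $r$ balls is approximated by a mixed Poisson probability, to which Sagitov added a correction of order $1/n$. For both approximations, we study the longest range $1\le r\le T$ on which some choice of box probabilities achieves a prescribed relative error. For a fixed error below one, $T$ is of order $n^{3/4}$. For the error $n^{-A}$ with fixed $A>2/3$, it is of order $(n^2/\ln n)^{1/3}$. For zero error, it is of order $\sqrt n$. We find the sharp constant in the first regime, and in the second except at one value of $A$ for each approximation, where the constant jumps. The barrier $n^{3/4}$ also applies to the classical variance formula.
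\end{abstract}

\section{Introduction}

A standard way to analyze an occupancy problem is to replace the binomial content of each box by a Poisson variable with the same mean \cite{BHJ,KSC}. In this paper, we ask how accurate the resulting formulas can be when the model is chosen entirely in their favor.

In the \textit{multinomial allocation model}, each of $n$ independent balls falls into box $k$ with probability $q_k$, where
\[
q_1\ge\cdots\ge q_N>0,\qquad q_1+\cdots+q_N=1.
\]
Let $\hat N_r$ count the boxes that receive exactly $r$ balls, and put $\hat q_r=\hat N_r/N$. Following Sagitov \cite{S}, we describe the model by the \textit{random box load} $\xi=nq_X$, with $X$ uniform on $\{1,\ldots,N\}$. Its mean is $\alpha=n/N$ and its largest value is $\beta=nq_1$. Write $p_r(x)=x^re^{-x}/r!$ and
\[
v_{rt}=n^{-1}\alpha\rE\big[p_r(\xi)(1_{\{r=t\}}-p_t(\xi))\big]-n^{-1}\rE[p_r(\xi)(\xi-r)]\,\rE[p_t(\xi)(\xi-t)].
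\]
The following is Theorem 5 of \cite[Ch.~III.1]{KSC}, in the form given to it in \cite{S}.

\begin{theoremA}[\cite{KSC}]
In the central region, where $\alpha$ and $\beta$ stay bounded away from zero and infinity, for fixed $r$ and $t$,
\[
\rE[\hat q_r]=\rE[p_r(\xi)]+O(n^{-1}),\qquad \rC[\hat q_r,\hat q_t]=v_{rt}+O(n^{-2}).
\]
\end{theoremA}

Sagitov \cite{S} goes beyond the central region and admits all $0\le r\le n$. He writes
\begin{align}
\rE[\hat q_r]&=\rE[p_r(\xi)]+n^{-1}R_0(n,r),\label{one}\\
\rE[\hat q_r]&=\rE[p_r(\xi)]+(2n)^{-1}\rE[p_r(\xi)(r-(\xi-r)^2)]+n^{-2}R_1(n,r),\label{two}
\end{align}
and, for $q_1\le1/4$, bounds these remainders and those of the covariances in terms of $r,t,\alpha,\beta$. Other results avoid the dependence on $\beta$. For the number of occupied boxes, the mean and variance formulas have bounded absolute error in every model \cite[Theorem 2.3]{HJ}. For a fixed infinite sequence of probabilities, the absolute error in $\rE[\hat N_r]$ tends to zero for each $r\ge1$ \cite{GHP}, and a growing number of counts can be Poissonized jointly \cite[Proposition 2.2]{BG}.

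All of these are upper estimates of the error. Lower estimates are known for a single binomial law \cite{BH}, but they do not pass to \eqref{one} and \eqref{two}, because the errors of different boxes may cancel. We know of no earlier result on the possible extent of this cancellation. Our main theorem measures it, and thereby shows how far in $r$ the two formulas can be made accurate by any assumptions on $(N,q_1,\ldots,q_N)$.

\section{Main results}

Let $j\in\{1,2\}$ be the number of terms in the approximation. Call a model with $n$ balls \textit{$\eps$-accurate up to $T$} if
\[
n^{-j}|R_{j-1}(n,r)|\le\eps\,\rE[p_r(\xi)],\qquad 1\le r\le T.
\]
Let $T_j(n,\eps)$ be the largest integer $T\le n$ for which such a model exists, with no restriction on $N$ or on the probabilities. Put
\[
\chi_1(y)=1-e^{-y},\qquad \chi_2(y)=e^{-y}-1+y .
\]

\begin{theorem}\label{tm1}
Fix $j\in\{1,2\}$, let $\eps=\eps_n$, and let $n\to\infty$.

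\smallskip\noindent
{\rm(a)} If $n^{j/3}\eps\to\infty$ and $\limsup\eps<1$, then, with $y>0$ defined by $\chi_j(y)=\eps$,
\begin{equation}\label{Ta}
T_j(n,\eps)\sim(32yn^3)^{1/4}.
\end{equation}
{\rm(b)} If $\eps=n^{-j/3}e^{-L}$, where $\liminf L/\ln n>0$ and $L=o(\sqrt n)$, then
\begin{equation}\label{Tb}
2\pi^2-o(1)\le n^{-2}L\,T_j(n,\eps)^3\le\tfrac92\pi^2+o(1),
\end{equation}
and moreover,
\begin{equation}\label{Tbb}
n^{-2}L\,T_j(n,\eps)^3\to
\begin{cases}
\tfrac92\pi^2&\text{if } n^j\eps\to\infty,\\
2\pi^2&\text{if } n^j\eps\to0.
\end{cases}
\end{equation}
{\rm(c)} If $0\le\eps\le e^{-c\sqrt n}$ for a fixed $c>0$, then
\begin{equation}\label{Tc}
T_j(n,\eps)\asymp\sqrt n.
\end{equation}
\end{theorem}

The upper bounds on $T_j$ are lower bounds on the remainders that hold in every model. The matching models all have $q_1\to0$, so they satisfy the condition of \cite{S}. Apart from boundary adjustments, their probabilities form an arithmetic progression in (a). In (b), they are proportional to $1^\gamma,2^\gamma,\ldots$ with $\gamma$ slightly above 2 when $n^j\eps\to\infty$, and form a geometric progression when $n^j\eps\to0$. The models for (c) also make the covariance formula exponentially accurate.

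\begin{theorem}\label{tm2}
There is $c>0$ such that, for each $j\in\{1,2\}$ and all large $n$, some model with $N=n$ and $\beta\le2\sqrt n$ satisfies, for all $1\le r,t\le c\sqrt n$,
\begin{gather}
R_{j-1}(n,r)=0,\label{exact}\\
|R_0(n,r)|+|R_1(n,r)|+\big|\rC[\hat q_r,\hat q_t]-v_{rt}\big|\le e^{-c\sqrt n}.\label{small}
\end{gather}
\end{theorem}

The value $r=0$ has to be left out here, since $R_0(n,0)<0$ in every model. The proof of \eqref{Ta} also gives the range of the variance formula.

\begin{corollary}\label{coro}
For fixed $0<\eps<1$, the largest $T$ such that some model has $|\rV[\hat q_r]-v_{rr}|\le\eps v_{rr}$ for all $1\le r\le T$ is asymptotic to $\big(32n^3\ln\frac1{1-\eps}\big)^{1/4}$.
\end{corollary}

\noindent\textbf{Example.}
In the central region, no model is $\frac12$-accurate beyond $r$ of order $\sqrt n$; see Lemma~\ref{L1}. Over all models, the inequality $|R_1(n,r)|\le K\rE[p_r(\xi)]$ can be maintained up to the following values of $r$, and no further:
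\[
\begin{array}{c|cccc}
K&0&1/\ln n&\ln n&n^2/e\\ \hline
\rule{0pt}{4.5ex}T_2&\asymp\sqrt n&\sim\Big(\dfrac{3\pi^2n^2}{2\ln n}\Big)^{1/3}&\sim\Big(\dfrac{27\pi^2n^2}{8\ln n}\Big)^{1/3}&\sim(32n^3)^{1/4}
\end{array}
\]

We do not determine the constants in (c) or at $\eps\asymp n^{-j}$. In the window $\eps=n^{-j/3+o(1)}$ between (a) and (b), monotonicity in $\eps$ gives $T_j=n^{2/3+o(1)}$.

The proofs borrow several classical ideas. Locating a node and then testing against a nonnegative polynomial of Fej\'er type is a method from the theory of equal-weight quadrature begun by Bernstein; see \cite{GP}. Lemma~\ref{L2} combines the Poisson embedding of urn models \cite{H} with the sign-change argument of \cite{KN}. Lemma~\ref{L6} adapts the Mellin analysis of geometric samples with a fixed ratio \cite{LPW} to a ratio tending to one.

\section{Auxiliary results}

Throughout, $n$ is large. The positive constants $c,C$ may depend on parameters that have been fixed, but not on $n$, $r$, or the model. A quantity is \textit{negligible} if it is $O(n^{-A})$ for every $A$. We call the numbers $x_k=nq_k$ the \textit{loads}; their sum is $n$. Put
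\[
b_r(x)=\binom nr\Big(\frac xn\Big)^r\Big(1-\frac xn\Big)^{n-r},
\]
with the convention that $b_r(x)=0$ for real $x>n$. Since $x^2p_r''(x)=p_r(x)((x-r)^2-r)$, the error of one box is
\[
\Delta_r(x)=b_r(x)-p_r(x)+(j-1)(2n)^{-1}x^2p_r''(x).
\]
Thus $\eps$-accuracy means $|\cE_r|\le\eps\mu_r$, where
\[
\mu_r=\sum_kp_r(x_k)=N\rE[p_r(\xi)],\qquad \cE_r=\sum_k\Delta_r(x_k)=Nn^{-j}R_{j-1}(n,r).
\]
For $r\ge1$, we have $p_r(x)=p_r(r)e^{-I_r(x)}$ and $p_r(r)\asymp r^{-1/2}$, where the convex function $I_r(x)=x-r-r\ln(x/r)$ satisfies
\begin{equation}\label{I}
\frac{(x-r)^2}{2\max(x,r)}\le I_r(x)\le\frac{(x-r)^2}{2\min(x,r)} .
\end{equation}

\begin{lemma}\label{L1}
Let $1\le r\le n/2$. For $x\ge0$, we have $b_r(x)\le p_r(x)e^{r/n-(x-r)^2/(2n)}$. For complex $z$ with $|z|\le n/2$,
\begin{equation}\label{cx}
|\Delta_r(z)|\le C|p_r(z)|\,\zeta^je^{\zeta},\qquad \zeta=n^{-1}(r+|z-r|^2).
\end{equation}
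As $K\to\infty$, uniformly in $r\le n/K$ and $x\in(0,n]$ with $(x-r)^2\ge Kr$,
\begin{equation}\label{far}
(-1)^j\Delta_r(x)=(1+o(1))\,p_r(x)\,\chi_j\Big(\frac{(x-r)^2}{2n}\Big).
\end{equation}
\end{lemma}

\begin{proof}
The ratio $b_r(z)/p_r(z)$ equals $p_{n-r}(n-z)/p_n(n)=e^{\psi_r(z)}$, where
\[
\psi_r(z)=\sum_{l=n-r}^{n-1}\big(1-l\ln(1+1/l)\big)-\int_r^z\frac{v-r}{n-v}\,dv .
\]
The sum lies in $[0,r/n]$ and equals $r/(2n)+O(r^2/n^2)$. This proves the first claim, and shows that for $|z|\le n/2$,
\[
|\psi_r(z)|\le\zeta,\qquad \psi_r(z)=\frac{r-(z-r)^2}{2n}+O\Big(\frac{r+|z-r|}{n}\,\zeta\Big).
\]
The last term is $O(\zeta^2)$, which gives \eqref{cx}.

For \eqref{far}, put $y=(x-r)^2/(2n)$, and note that $1/n\le r/n\le2\min(1,y)/K$. If $y\le\ln K$, the same error term is $O(yr/n+y^{3/2}n^{-1/2})=o(\min(1,y^2))$. Hence
\[
(-1)^j\Delta_r(x)/p_r(x)=\chi_j\big(y-r/(2n)\big)+o(\chi_j(y))\sim\chi_j(y).
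\]
If $y>\ln K$, then $b_r(x)\le2p_r(x)/K$, and \eqref{far} is immediate.
\end{proof}

The next lemma expresses $\cE_r$ exactly through a nonnegative sequence. Define the difference operator $(DU)_r=r(U_{r+1}-U_r)$.

\begin{lemma}\label{L2}
There are a set $S$, a number $c_n$ with $|c_n|\asymp n^{-j}$, and a positive random variable $V$ with $\rE[V^{\pm\sqrt n}]\le C$, all depending only on $n$ and $j$, such that
\begin{equation}\label{rep}
r\cE_r=c_n\Big(\prod_{s\in S}(D+s)\,U\Big)_r,\qquad 1\le r\le n/2,
\end{equation}
where $U_r=ru_r$ and $u_r=\sum_k\rE[b_r(x_kV)]$. Here $S=\{0,1\}$ for $j=1$, and $S=\{0,s_n,1,2\}$ with $s_n\to1/3$ for $j=2$. Moreover, for the same $r$ and $0\le g\le1/2$,
\begin{equation}\label{mel}
\Big|\int_0^\infty\Delta_r(x)x^{g-1}dx\Big|\le Cgn^{-j}\int_0^\infty p_r(x)x^{g-1}dx .
\end{equation}
\end{lemma}

\begin{proof}
Let $G$ have density $v^ne^{-v}/n!$, and put $Z=n/G$. Direct integration gives
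\[
p_r(x)=\rE[b_r(xZ)]=\int_0^\infty b_r(n/v)\,\frac{x^{n+1}v^ne^{-xv}}{n!}\,dv .
\]
Differentiating twice, we get $x^2p_r''(x)=\rE[b_r(xZ)((G-n-1)^2-n-1)]$. Therefore $\Delta_r(x)=\int b_r(xz)\,\nu(dz)$, where the signed measure $\nu$ is defined by
\[
\int f\,d\nu=f(1)-\rE\Big[f(Z)\Big(1-(j-1)\frac{(G-n-1)^2-n-1}{2n}\Big)\Big].
\]
Counting the atom at 1, the sign pattern of $\nu$ is $(-,+,-)$ for $j=1$ and $(+,-,+,-,+)$ for $j=2$. So $\nu$ has $2j$ sign changes. Its Mellin transform is
\[
\hat\nu(s)=\int z^s\nu(dz)=1-\Big(1-(j-1)\frac{s(s-1)}{2n}\Big)\rE[Z^s].
\]
By Stirling's formula, locally uniformly in complex $s$,
\[
\frac1{\rE[Z^s]}=\frac{n!}{n^s\,\Gamma(n+1-s)}=1-\frac{s(s-1)}{2n}+\frac{s(s-1)(s-2)(3s-1)}{24n^2}+O(n^{-3}).
\]
Thus $n^j\hat\nu(s)$ tends to $-s(s-1)/2$ for $j=1$ and to $s(s-1)(s-2)(3s-1)/24$ for $j=2$. Also, $\hat\nu$ vanishes exactly at $0,\ldots,j$. This gives a set $S$ of $2j$ real zeros of the stated form. It also gives \eqref{mel}, because the integral on the left equals $\hat\nu(-g)\int b_r(x)x^{g-1}dx$ and $b_r\le2p_r$.

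Write $\vartheta f(z)=zf'(z)$. For $s\in S$, the function $\Psi(z)=\int_{(z,\infty)}v^s\nu(dv)$ vanishes at both $0$ and $\infty$, and integration by parts yields
\[
\int f\,d\nu=\int(\vartheta-s)f\,d\nu_1,\qquad \nu_1(dz)=z^{-s-1}\Psi(z)\,dz .
\]
We use this for smooth $f$ of growth at most $z^{\pm\sqrt n}$. There are no boundary terms, because the densities of $\nu$ and $\nu_1$ decay faster than any power at $0$ and are $O(z^{-n-2})$ at $\infty$. Since $\Psi$ is monotone on each interval where $\nu$ has constant sign, $\nu_1$ has at most $2j-1$ sign changes. Its Mellin transform vanishes at the remaining points of $S$. After $2j$ such steps we reach a measure of constant sign, which we write as $c_n$ times the law of $V$. Thus
\[
\int f\,d\nu=c_n\rE\Big[\Big(\prod_{s\in S}(\vartheta-s)f\Big)(V)\Big],\qquad c_n\rE[V^a]=\hat\nu(a)\Big/\prod_{s\in S}(a-s).
\]
Letting $a\to0$ shows that $|c_n|\asymp n^{-j}$. Since $\hat\nu(\pm\sqrt n)=O(1)$, taking $a=\pm\sqrt n$ gives the moment bound. Finally, $B_r=rb_r$ satisfies $\vartheta B_r=-(DB)_r$. Taking $f(z)=B_r(x_kz)$ and summing over $k$ proves \eqref{rep}.
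\end{proof}

\noindent\textbf{Remark.} The moment bound implies that $\sqrt n(V-1)$ is bounded in probability, and that
\begin{equation}\label{mass}
\sum_{r=1}^nU_r\le n\rE[V]\le(1+o(1))n .
\end{equation}

In Lemmas \ref{L3}--\ref{L5}, we fix a small $\delta>0$ and assume
\begin{equation}\label{H}
\eps=n^{-j/3}e^{-L},\qquad c\ln n\le L=o(\sqrt n),\qquad T\asymp(n^2/L)^{1/3}.
\end{equation}
Then $\sqrt n\le T\le n^{2/3}$, $L=o(T)$, and $LT=o(n)$. Put $w=(TL)^{1/2}\min(L,T/L)^{1/4}$, so that
\[
w^2/(TL)\to\infty,\qquad w^2\le TL^{3/2},\qquad w=o(T).
\]
In particular, $e^{L-cw^2/T}$ is negligible for every $c>0$.

\begin{lemma}\label{L3}
Assume \eqref{H}, and let the model be $\eps$-accurate up to $T$. Then every integer $r\in[\delta T,T]$ is within $C\sqrt T$ of a load, and $u_r\ge cT^{-1/2}$. For every integer interval $J\subset[\delta T,T]$, there is a function $\lambda(x)=\sum_{s\in S}a_sx^{-s-1}$ such that $u_r^*=\int_0^nb_r(x)\lambda(x)\,dx$ satisfies
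\begin{equation}\label{stab}
\max_J|u_r-u_r^*|\le C(|J|/T)^{2j}n^j\eps\,\max_Ju_r .
\end{equation}
\end{lemma}

\begin{proof}
If every load satisfied $(x_k-r)^2\ge KT$ with $K$ large, then \eqref{far} would give $|\cE_r|\ge c(T/n)^j\mu_r>\eps\mu_r$. So there is a load within $C\sqrt T$ of $r$, and $\mu_r\ge cT^{-1/2}$.

Since $p_r(x)=xp_{r-1}(x)/r$ and $\sum x_k=n$, the loads with $|x_k-r|>\sqrt T\ln n$ make a negligible contribution to $\mu_r$. Consider the other loads on the event $|V-1|\le n^{-2/5}$, whose probability tends to one. There $|x_kV-x_k|\le2\sqrt T\,n^{-1/15}$, so that $I_r(x_kV)-I_r(x_k)=o(1)$ and $\psi_r(x_kV)=o(1)$. Hence $u_r\ge(1-o(1))\mu_r$.

By \eqref{rep}, the sequence $F=\prod(D+s)U$ now satisfies $|F_r|\le Cn^j\eps U_r$ on $J$. The equation $(D+s)Y=F$ reads $Y_{r+1}=(1-s/r)Y_r+F_r/r$. Its solution that vanishes at the left end of $J$ is bounded on $J$ by $|J|(\delta T)^{-1}\max_J|F_r|$. Solving $2j$ such equations in turn, we find $Y$ with $\prod(D+s)(U-Y)=0$ on $J$ and
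\[
\max_J|Y_r|\le C(|J|/T)^{2j}n^j\eps\max_JU_r .
\]
The solutions of the homogeneous recurrence are spanned by the sequences $\Gamma(r-s)/\Gamma(r)$, $s\in S$, and these are constant multiples of $r\int_0^nb_r(x)x^{-s-1}dx$.
\end{proof}

\begin{lemma}\label{L4}
Assume \eqref{H} and fix $0<\tau<1/4$. Let $x_0\in[\delta T,T]$ and $\omega=\sqrt{2(1-2\tau)L/x_0}$. There is a function $H=\sum_{r=3}^nh_rb_r\ge0$ such that
\begin{gather}
\rE[H(x_0V)]\ge1-o(1),\label{HA}\\
\int_{|x-x_0|\le2w}H(x)\,dx\le\frac{2\pi+o(1)}{\omega},\qquad \int_{|x-x_0|\le2w}|x-x_0|H(x)\,dx=o(w/\omega),\label{HB}\\
\sum_r|h_r|\le\sqrt T\,e^{(1-\tau)L},\qquad \sum_{|r-x_0|>w}|h_r|\ \text{ is negligible.}\label{HC}
\end{gather}
\end{lemma}

\begin{proof}
Choose an integer $a=\tau x_0+O(1)$ with $n-a=2m$ even. Put $\tau'=a/x_0$, $y=y(x)=x/(n-\tau'x)$, and $y_0=y(x_0)$. On $[0,n]$, define $H=WQ^2$ by
\[
W(x)=\frac{b_a(\tau'x)}{b_a(a)},\qquad Q(x)=\frac1{2\omega}\int_{-\omega}^{\omega}\Big(\frac{1+ity}{1+ity_0}\Big)^mdt .
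\]
The function $Q$ is real, so $H\ge0$.

For $|x-x_0|\le2w$, we have $-\ln W(x)\asymp(x-x_0)^2/T$ and
\[
m\ln\frac{1+ity}{1+ity_0}=\int_{y_0}^y\frac{imt\,dv}{1+itv}=imt(y-y_0)+O(L|x-x_0|/n).
\]
The error is $o(1)$, and therefore
\[
Q(x)=\frac{\sin\phi(x)}{\phi(x)}+O(L|x-x_0|/n),\qquad \phi=m\omega(y-y_0),\qquad \phi'\sim\omega/2 .
\]
The square of the last error term, integrated against $\sqrt W$, is $O(L^2T^{3/2}n^{-2})=o(1/\omega)$. By Minkowski's inequality, $\int\sqrt W\,Q^2dx\le(2\pi+o(1))/\omega$ over this range. Since $\sqrt W\le1$ and $\sqrt W|x-x_0|=O(\sqrt T)=o(w)$, we obtain \eqref{HB}. Further, $x_0(V-1)$ is of order $T/\sqrt n=o(1/\omega)$ in probability, and $1/\omega=o(\sqrt T)$. So $H(x_0V)\to1$ in probability, which gives \eqref{HA}.

To bound the coefficients, put $q=x/n$ and observe that
\[
(1-\tau'q)(1+ity)=(1-q)+(1-\tau'+it)q,\qquad |1+ity_0|\ge1 .
\]
Expanding $H$ in the monomials $q^r(1-q)^{n-r}$, we find $h_r=0$ for $r<a$ and
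\[
|h_r|\le\frac{(\tau')^a}{b_a(a)}\binom ra\sigma^{r-a},\qquad \sigma=|1-\tau'+i\omega|=1-\tau'+\frac{\omega^2}{2(1-\tau')}+O(\omega^4).
\]
Here $\omega^2\asymp L/T\to0$. The sum of these majorants over all $r\ge a$ is
\[
\frac{(\tau')^a}{b_a(a)(1-\sigma)^{a+1}}\le C\sqrt T\exp\Big((1+o(1))\frac{1-2\tau}{1-\tau}L\Big)\le\sqrt T\,e^{(1-\tau)L}.
\]
Once the majorants are normalized to sum to one, $r+1$ is distributed as a sum of $a+1$ independent geometric variables with success probability $1-\sigma\to\tau$. Its mean is $x_0+O(L)$, and $L=o(w)$. By Chernoff's bound, $|r-x_0|>w$ has probability at most $2e^{-cw^2/T}$. This proves \eqref{HC}.
\end{proof}

The following lower bound on the local density of loads is the central step.

\begin{lemma}\label{L5}
Assume \eqref{H}, and let the model be $\eps$-accurate up to $T$. Then, uniformly in $2\delta T\le t\le(1-\delta)T$,
\[
\sqrt{\frac{L}{2\pi^2t}}\le u_t+o(\bar u_t),\qquad\text{where}\quad \bar u_t=w^{-1}\sum_{|r-t|\le2w}u_r .
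\]
\end{lemma}

\begin{proof}
Take a load $x_0$ within $C\sqrt T$ of $t$. Let $J=\{r:|r-x_0|\le w\}$ and $M=\max_Ju_r$, so that $cT^{-1/2}\le M\le Cn$. Lemma~\ref{L3} provides $\lambda$ with
\begin{equation}\label{close}
\max_J|u_r-u_r^*|\le L^4e^{-L}M .
\end{equation}

We first compare $\lambda$ with $u$. Let $P$ be the Taylor polynomial of $\lambda$ at $x_0$ of degree $2j-1$, and put $\|\lambda\|=\sum_{l<2j}w^l|\lambda^{(l)}(x_0)|$. The function $\lambda$ solves $\prod(\vartheta+s+1)\lambda=0$. In the variable $(x-x_0)/w\in[-2,2]$, the lower-order coefficients of this equation are $O(w/T)$ relative to the leading one. By Gronwall's inequality,
\[
\lambda(x)=P(x)+o(\|\lambda\|),\qquad |x-x_0|\le2w .
\]
Since the points of $S$ stay separated, solving a Vandermonde system for the $a_s$ gives $|\lambda(x)|\le n^C\|\lambda\|x^{-3}$ on $(0,n]$. Using \eqref{I} and $b_r\le2p_r$, we get
\begin{equation}\label{tail}
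\int_{|x-x_0|>2w}b_r(x)|\lambda(x)|\,dx\le n^Ce^{-cw^2/T}\|\lambda\|,\qquad r\in J .
\end{equation}
Also, $\int b_r(x)\,dx=n/(n+1)$ and $\int|x-r|b_r(x)\,dx=O(\sqrt T)=o(w)$. Hence $u_r^*=P(r)+o(\|\lambda\|)$ on $J$. By the equivalence of norms on polynomials of degree at most three,
\[
\|\lambda\|\asymp\max_J|P(r)|\asymp w^{-1}\sum_{r\in J}|P(r)| .
\]
Together with \eqref{close}, this shows that $\|\lambda\|\asymp M\le C\bar u_t$ and
\begin{equation}\label{lam}
\lambda(x)\le u_t+CM|x-x_0|/w+o(M),\qquad |x-x_0|\le2w .
\end{equation}

Now take $H$ from Lemma~\ref{L4}. Since $H\ge0$ and $x_0$ is one of the loads, \eqref{HA} gives
\[
1-o(1)\le\sum_k\rE[H(x_kV)]=\sum_rh_ru_r .
\]
Replace $u_r$ by $u_r^*$ in the last sum. By \eqref{HC} and \eqref{close}, the change from $r\in J$ is at most $\sqrt T\,L^4e^{-\tau L}M=o(M/\omega)$. The change from $r\notin J$ is negligible, because $u_r+|u_r^*|\le n^C$ for $3\le r\le n$. The new sum is $\int_0^nH\lambda\,dx$. By \eqref{HC} and \eqref{tail}, the part of this integral with $|x-x_0|>2w$ is negligible. Applying \eqref{HB} and \eqref{lam} to the rest, we arrive at
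\[
1-o(1)\le\frac{2\pi}{\omega}\big(u_t+o(M)\big).
\]
As $u_t\le M$, it follows that $\sqrt{L/(2\pi^2t)}\le u_t+(2\tau+o(1))M$. Here $\tau$ is arbitrarily small, and the constant in $M\le C\bar u_t$ does not depend on it.
\end{proof}

\begin{lemma}\label{L6}
Let $N=n$, $\theta=\sqrt n$, and $q_k=ae^{-k/\theta}$, where $a\sim1/\theta$ is the normalizing constant. Then \eqref{small} holds, with some $c>0$, for $1\le r,t\le\theta/10$.
\end{lemma}

\begin{proof}
Write $\approx$ for equality up to $O(e^{-c\theta})$. Let $n/2\le m\le n$, $1\le t\le\theta/4$, and $\theta/2\le mA\le3\theta$. Put
\[
f(v)=\binom mt(Ae^{-v/\theta})^t(1-Ae^{-v/\theta})_+^{m-t}.
\]
The beta integral gives
\[
\Big|\int_{\mathbb R}f(v)e^{-2\pi ilv}dv\Big|=\frac\theta t\prod_{h=t}^m\frac{h}{|h+2\pi il\theta|}.
\]
For an integer $l\ne0$, each factor with $\theta/4\le h\le\theta$ is at most $1/(2\pi|l|)$. By Poisson summation, $\sum_{k\in\mathbb Z}f(k)\approx\theta/t$. There are $O(\theta\ln n)$ nonzero terms with $k\le0$, and each is $O(e^{-c\theta})$ by Chernoff's bound. The terms with $k>n$ total $O(\theta^2e^{-\theta})$. Hence
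\begin{equation}\label{geo}
\sum_{k=1}^nf(k)\approx\theta/t .
\end{equation}
The same argument, with an infinite product, applies to $f(v)=p_t(mAe^{-v/\theta})$.

Taking $m=n$ and $A=a$, we get $\rE[\hat N_r]\approx\mu_r\approx\theta/r$. Consequently,
\begin{align*}
\sum_kp_r(x_k)(x_k-r)&=(r+1)\mu_{r+1}-r\mu_r\approx0,\\
\sum_kx_k^2p_r''(x_k)&=(r+2)(r+1)\mu_{r+2}-2r(r+1)\mu_{r+1}+r(r-1)\mu_r\approx0 .
\end{align*}
This settles $R_0$ and $R_1$. For the covariances, the multinomial formula reads
\begin{align*}
\rE[\hat N_r\hat N_t]-1_{\{r=t\}}\rE[\hat N_r]
&=\sum_kb_r(x_k)\sum_l\binom{n-r}{t}\Big(\frac{q_l}{1-q_k}\Big)^t\Big(1-\frac{q_l}{1-q_k}\Big)^{n-r-t}\\
&\quad-\binom{r+t}{r}2^{-r-t}\sum_kb_{r+t}(2x_k).
\end{align*}
By \eqref{geo} with $m=n-r$ and $A=a/(1-q_k)$, the double sum is $\approx\theta^2/(rt)\approx\rE[\hat N_r]\rE[\hat N_t]$. By \eqref{geo} with $A=2a$, we may replace $b_{r+t}$ by $p_{r+t}$ in the last sum. Therefore
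\[
\rC[\hat N_r,\hat N_t]\approx1_{\{r=t\}}\mu_r-\sum_kp_r(x_k)p_t(x_k)\approx N^2v_{rt}.\qedhere
\]
\end{proof}

\section{Proofs of the main results}

In two constructions we first specify loads with total at most $n-2T$, and then \textit{complete} them by adding loads in $[2T,4T]$ to bring the total to $n$. There are at most $n$ added loads, and each has $I_r(x)\ge T/4$ for $r\le T$.

\subsection*{Proof of (\ref{Ta})}

Put $\ell=\sqrt{2ny}$, so that the right side of \eqref{Ta} is $2\sqrt{n\ell}$. By assumption, $y=O(1)$, $\eps\asymp y^j$, and $\ell^3/n\to\infty$. Thus any $T\asymp\sqrt{n\ell}$ satisfies $\ell=o(T)$ and $T=o(\ell^2)$.

Suppose that, along a subsequence, there are models $\eps$-accurate up to $T=\lfloor\kappa\sqrt{n\ell}\rfloor$. By \eqref{far}, each $r\le T$ lies within $(1+o(1))\ell$ of a load. Choosing values of $r$ with a suitable spacing $(2+o(1))\ell$, we obtain distinct loads with total at least $(1-o(1))T^2/(4\ell)$. This total is at most $n$, so $\kappa\le2$.

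For the converse, fix $0<a_1<a_2<1$ and let $T=\lfloor2a_1\sqrt{n\ell}\rfloor$. Take as loads the positive multiples of $a_1\ell$ up to $2\sqrt{\ell T}$, followed by its even multiples up to $T+2\ell$. Their total is $(a_1+o(1))n$, and we complete them.

Let $1\le r\le T$ and $I^*=I_r(r+a_2\ell)$. By \eqref{I}, $I^*\to\infty$ uniformly in $r$. Some load $x^*$ has $I_r(x^*)\le(a_1/a_2)I^*$. For $r\le\sqrt{\ell T}$, this follows by convexity from the presence of a load in $[r,r+a_1\ell]$. For larger $r$, there is a load within $a_1\ell=o(r)$ of $r$, and \eqref{I} applies.

If $|x-r|\ge a_2\ell$, then $I_r(x)\ge I^*|x-r|/(a_2\ell)$. Comparing with $x^*$, and using \eqref{far}, we get
\[
p_r(x)\le\mu_r\,e^{-(1-a_1/a_2)I_r(x)},\qquad |\Delta_r(x)|\le C\eps\,(|x-r|/\ell)^4p_r(x).
\]
Summing over the lattice loads and the added loads gives
\begin{equation}\label{conc}
\sum_{|x_k-r|\ge a_2\ell}(|x_k-r|/\ell)^4p_r(x_k)=o(\mu_r).
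\end{equation}
So these loads contribute $o(\eps\mu_r)$ to $\cE_r$. For $|x-r|<a_2\ell$, relations \eqref{cx} and \eqref{far} give $|\Delta_r(x)|\le(1+o(1))\chi_j(a_2^2y)p_r(x)$. Hence $|\cE_r|\le(1-c)\eps\mu_r$. Letting $a_1\to1$ completes the proof.

\subsection*{Proof of Corollary \ref{coro}}

Keep the notation above, with $j=1$ and $\eps$ fixed, so that $\ell\asymp\sqrt n$. For $r\le n/4$, the probability that two distinct boxes $k,l$ both receive $r$ balls is
\[
p_r(x_k)p_r(x_l)\,p_{n-2r}(n-x_k-x_l)/p_n(n)\le2p_r(x_k)p_r(x_l).
\]
Therefore, with $d_r=\mu_r^{-1}\sum_kp_r(x_k)|x_k-r|\le n$,
\begin{equation}\label{var}
\rV[\hat N_r]=\rE[\hat N_r]+O(\mu_r^2),\qquad N^2v_{rr}=\mu_r+O\big(\mu_r^2(1+d_r^2/n)\big).
\end{equation}

Fix $\kappa>2$. By the counting argument above, every model has some $1\le r\le\kappa\sqrt{n\ell}$ at distance at least $(1+c)\ell$ from all loads. For this $r$, the quantity $\mu_r=r^{-1}\sum x_kp_{r-1}(x_k)$ is negligible. By \eqref{var} and Lemma~\ref{L1},
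\[
\rV[\hat q_r]/v_{rr}\le e^{-(1+c)^2y}+o(1)<1-\eps .
\]
Conversely, in the model constructed above, \eqref{conc} shows that $d_r=O(\sqrt n)$, and that all but $o(\mu_r)$ of $\mu_r$ comes from a bounded number of loads. Each of them has $p_r(x_k)\le Cx_k^{-1/2}=O(\ell^{-1/2})$, so $\mu_r=o(1)$. By \eqref{var}, $|\rV[\hat q_r]/v_{rr}-1|\le(1-c)\eps+o(1)$ for all $1\le r\le T$.

\subsection*{Proof of the upper bounds in (\ref{Tb}) and (\ref{Tbb})}

Suppose that, along a subsequence, there are models $\eps$-accurate up to $T=\lfloor(\kappa n^2/L)^{1/3}\rfloor$. Multiply the inequality of Lemma~\ref{L5} by $t$ and sum over its range. By \eqref{mass},
\[
\tfrac23\sqrt{L/(2\pi^2)}\;T^{3/2}(1-O(\delta))\le(1+o(1))n .
\]
Letting $\delta\to0$ gives $\kappa\le9\pi^2/2$.

Assume in addition that $n^j\eps\to0$, and put $f_n(v)=(T/n)U_{\lceil vT\rceil}$ for $0<v\le1$. By \eqref{mass}, $\int_0^1f_n\le1+o(1)$. Apply \eqref{stab} to all of $[\delta T,T]$. On $[\delta,1]$, it shows that $f_n$ is within $o(\sup_{[\delta,1]}f_n)$ of a linear combination of the functions $T^s\Gamma(\lceil vT\rceil-s)/\Gamma(\lceil vT\rceil)$, $s\in S$. These converge uniformly to distinct powers of $v$. So the bound on the integral keeps the coefficients bounded. Along a further subsequence, locally uniformly on $(0,1]$,
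\[
f_n(v)\to f(v)=A_0+A_1v^{-1/3}+A_2v^{-1}+A_3v^{-2},
\]
where $A_1=A_3=0$ if $j=1$. We have $f\ge0$ and $\int_0^1f\le1$. Integrability forces $A_2=A_3=0$, and nonnegativity near zero then forces $A_1\ge0$. Thus $f$ is nonincreasing and $f(1)\le1$. On the other hand, Lemma~\ref{L5} gives $f(v)\ge\sqrt{\kappa v/(2\pi^2)}$ for $0<v<1$. Hence $\kappa\le2\pi^2$.

\subsection*{Proof of the lower bounds in (\ref{Tb}) and (\ref{Tbb})}

Fix $0<\eta<1$ and $0\le g<1/2$, allowing $g>0$ only when $n^j\eps\to\infty$. It suffices to construct a model that is $\eps$-accurate up to
\[
T=\Big\lfloor\Big(\frac{2\pi^2(1+g)^2n^2}{(1+\eta)^5L}\Big)^{1/3}\Big\rfloor .
\]
Put $L'=(1+\eta)L$, $B_0=(1+\eta)T$, and $\theta=(2\pi)^{-1}\sqrt{2L'}\,B_0^{1/2-g}$. Let $\Lambda(z)=\theta z^g/g$ if $g>0$, and $\Lambda(z)=\theta\ln z$ if $g=0$. Let $B$ be the largest number in $(0,B_0]$ with $\Lambda(B)\in\mathbb Z+\frac12$; then $B\sim B_0$. Take as loads all $x\in(0,B)$ with $\Lambda(x)\in\mathbb Z$. Their total is at most
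\[
\int_0^{B}x\,d\Lambda(x)+B\le(1+\eta)^{-1/2}n+B .
\]
We delete the loads below $e^{-T}$, which leaves finitely many, and complete the rest. These operations change $\mu_r$ and $\cE_r$ by $O(e^{-cT})$. As $L=o(T)$, we may ignore them in the estimates that follow.

Let $1\le r\le T$ and
\[
\bar\mu_r=\int_0^\infty p_r\,d\Lambda=\theta\,\Gamma(r+g)/r!\asymp\theta r^{g-1}\ge c\sqrt{L/r}.
\]
Since $p_r$ is unimodal, $|\mu_r-\bar\mu_r|\le2p_r(r)+O(e^{-cT})$, so $\mu_r\sim\bar\mu_r$. By \eqref{mel} and the restriction on $g$, we have $\int_0^\infty\Delta_r\,d\Lambda=o(\eps\bar\mu_r)$. The part of this integral beyond $B$ is $O(e^{-cT})$. It remains to show that the sum of $\Delta_r$ over the loads differs from $\int_0^B\Delta_r\,d\Lambda$ by $o(\eps\bar\mu_r)$.

Fix a small $\phi_0>0$. Let $\mathcal C$ be the path
\[
z=\rho e^{i\phi(\rho)},\qquad \phi(\rho)=\min\big(\phi_0,\sqrt{2L'/\rho}\big),\qquad 0<\rho\le B,
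\]
followed by the circular arc down to $B$. Integrate $\Delta_r\Lambda'\cot(\pi\Lambda)$ over $\mathcal C$ and its mirror image. The origin contributes nothing, since $\Delta_r(z)=O(|z|)$ there. As in the Abel--Plana formula, the residue theorem gives
\begin{equation}\label{AP}
\sum_k\Delta_r(x_k)-\int_0^B\Delta_r\,d\Lambda=2\,\mathrm{Re}\int_{\mathcal C}\frac{\Delta_r(z)\Lambda'(z)}{e^{-2\pi i\Lambda(z)}-1}\,dz .
\end{equation}
On $\mathcal C$, with $\rho=|z|$, we have $\rho-\mathrm{Re}\,z\le L'$. Thus $|p_r(z)|\le p_r(\rho)e^{L'}$ and $|z-r|^2\le2BI_r(\rho)+2TL'$. Since $LT=o(n)$, relation \eqref{cx} yields
\begin{equation}\label{onC}
|\Delta_r(z)|\le C(TL/n)^j\,r^{-1/2}e^{L'-I_r(\rho)/2}.
\end{equation}

On the final arc, $|\mathrm{Re}\,\Lambda(z)-\Lambda(B)|\le\mathrm{Im}\,\Lambda(z)$, so the denominator in \eqref{AP} stays away from zero. As $I_r(B)\ge cT$, the arc contributes $O(e^{-cT})$.

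Before the arc, $\mathrm{Im}\,\Lambda(z)\ge\theta\rho^g\sin\phi(\rho)$ and $2\pi\theta\rho^g\ge\sqrt{2L'\rho}$. If $\phi_0$ is small enough in terms of $\eta$, then wherever $\phi(\rho)<\phi_0$,
\begin{equation}\label{Im}
2\pi\,\mathrm{Im}\,\Lambda(z)\ge2L'\,\frac{\sin\phi_0}{\phi_0}\ge L'+(1+\eta/2)L .
\end{equation}
Moreover, $\theta/L\to\infty$: for $g=0$ because $L=o(T)$, and for $g>0$ because then $L=O(\ln n)$. So \eqref{Im} also holds where $\phi(\rho)=\phi_0$, except possibly when $g>0$ and $\rho<1$. By Stirling's formula,
\[
\int_0^\infty\rho^{g-1}e^{-I_r(\rho)/2}d\rho=(e/r)^{r/2}2^{r/2+g}\,\Gamma(r/2+g)\asymp r^{g-1/2}.
\]
By \eqref{onC} and $T\le n^{2/3}$, the part of the path covered by \eqref{Im} contributes at most
\[
C(TL/n)^je^{-(1+\eta/2)L}\,\theta r^{g-1}\le CL^je^{-\eta L/2}\eps\bar\mu_r=o(\eps\bar\mu_r).
\]

Finally, let $g>0$ and $\rho<1$. Here \eqref{cx} gives $|\Delta_r(z)|\le C\rho\,n^{-j}r^{2j}e^r/r!$. The rest of the integrand is at most $|\Lambda'|/(2\pi\,\mathrm{Im}\,\Lambda)\le C/\rho$ in modulus. So this part contributes $O(n^{-j}r^{-1/2})=o(\eps\bar\mu_r)$.

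We have shown that $\cE_r=o(\eps\mu_r)$ uniformly in $1\le r\le T$. Now let $\eta\to0$, with $g=0$ in general and $g\to1/2$ when $n^j\eps\to\infty$.

\subsection*{Proof of Theorem \ref{tm2}}

We start from the model of Lemma~\ref{L6} and move some of its loads slightly. Let $T=\lfloor c_1\sqrt n\rfloor$, with $c_1>0$ small. Divide $[T,2T]$ into cells of length $1/80$. Consecutive loads in this range are at most $3c_1$ apart, so each cell contains a load. Choosing one from every second cell, we get $K=40T$ loads $y_1<\cdots<y_K$ with $|y_a-y_b|\ge|a-b|/80$.

We claim that for real $f_0,\ldots,f_T$ with $\max|f_r|=1$, the function $F(z)=f_0z+\sum_{r=1}^Tf_r\Delta_r(z)$ satisfies
\begin{equation}\label{jac}
\max_a|F'(y_a)|\ge e^{-141T}.
\end{equation}
Put $\varphi(r)=f_r$ for $1\le r\le T$, and $\varphi(r)=0$ for the other integers $r\ge0$. Write Newton's expansion as $\varphi(r)=\sum_l\binom rl\varphi_l$. The factorial moments of the binomial and Poisson laws give
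\[
F(z)=f_0z+\sum_l\gamma_l\varphi_l\frac{z^l}{l!},\qquad \gamma_l=\prod_{h=0}^{l-1}\Big(1-\frac hn\Big)-1+\frac{j-1}{n}\binom l2 .
\]
Here $\gamma_l=0$ for $l\le j$. For $j<l\le n$, the sequence $|\gamma_l|$ is increasing and at least $n^{-j}$. Let $A=\max_{|z|=T}|F'(z)|$. Cauchy's estimates give $|f_0|\le A$ and $|\varphi_l|\le n^jA$ for $j<l\le T+j$. So on $\{0,\ldots,T+j\}$, the function $\varphi$ is within $2^{T+j}n^jA$ of a polynomial of degree at most $j$. Since $\varphi$ vanishes at the $j+1$ points $0,T+1,\ldots,T+j$, we get $1=\max|f_r|\le n^C2^TA$. Thus $A\ge e^{-T}$.

Now interpolate $F'$ at $y_1,\ldots,y_K$. We have $|F'(z)|\le Ce^{3|z|}$. By Hermite's remainder formula on the circle of radius $10T$, the interpolation error on $|z|=T$ is at most $Ce^{30T}(3/8)^K\le e^{-T}/2$. On $|z|=T$, the moduli of the Lagrange basis polynomials sum to at most
\[
\sum_{a=1}^K\frac{(240T)^{K-1}}{(a-1)!\,(K-a)!}=\frac{(12K)^{K-1}}{(K-1)!}\le(12e)^K\le\tfrac12e^{140T}.
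\]
This proves \eqref{jac}.

For $h\in\mathbb R^K$, let $\Phi(h)=(\sum_ah_a,\cE_1,\ldots,\cE_T)$, computed after replacing each $y_a$ by $y_a+h_a$. By Lemma~\ref{L6}, $|\Phi(0)|\le e^{-c_0\sqrt n}$, with $c_0$ independent of $c_1$. By \eqref{jac}, the Jacobian $\mathbf A=\Phi'(0)$ has a right inverse $\mathbf B$ of Euclidean norm at most $e^{142T}$. For $|h|\le1$, Taylor's theorem gives $|\Phi(h)-\Phi(0)-\mathbf Ah|\le n^C|h|^2$. If $142c_1<c_0/2$, then
\[
h\mapsto-\mathbf B\big(\Phi(h)-\mathbf Ah\big)
\]
maps the ball $|h|\le e^{-c_0\sqrt n/2}$ into itself. By Brouwer's theorem it has a fixed point, and there $\Phi(h)=0$.

The new loads are positive, sum to $n$, and satisfy \eqref{exact} for $1\le r\le T$. The remainders in \eqref{small} have partial derivatives of size at most $n^C$ with respect to the loads. Hence \eqref{small} remains true with a smaller $c$.

\subsection*{Proof of (\ref{Tc})}

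Theorem~\ref{tm2} gives the lower bound. Suppose that $K_n=T_j(n,\eps)/\sqrt n\to\infty$ along a subsequence, and put $L=\sqrt n/\min(K_n,\ln n)$. Then $\eps\le n^{-j/3}e^{-L}$ for large $n$, and \eqref{Tb} gives
\[
K_n\sqrt n\le C(n^2/L)^{1/3}\le CK_n^{1/3}\sqrt n,
\]
a contradiction. This finishes the proof of Theorem~\ref{tm1}.

\end{document}
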